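\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}[thm]{Lemma}
\newtheorem{pros}[thm]{Proposition}
\newtheorem{rema}[thm]{Remark}
\newenvironment{dwd}[1][Proof]{\par\noindent{\bf #1.}}{\par\rightline{$\blacksquare$}}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\ls{\leqslant}
\def\gs{\geqslant}
\def\re{\operatorname{Re}}
\numberwithin{equation}{section}

\begin{document}

\title{\bf A Short Proof of the Quantitative Kendall Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\renewcommand{\thefootnote}{}
\footnote{2020 \emph{Mathematics Subject Classification}: Primary 60K05; Secondary 60J05.}
\footnote{\emph{Renewal Theory; Kendall's Theorem; Geometric Ergodicity}}
\renewcommand{\thefootnote}{\arabic{footnote}}
\setcounter{footnote}{0}

\begin{abstract}
Consider a distribution on the positive integers with an exponential moment and with mass at least $b>0$ at the point $1$. Bednorz gave an explicit bound for the convergence of its renewal sequence. We give a short proof of this bound, with the same constants. The main step, a lower bound for the generating function of the tails on the unit circle, follows from one rotation and Markov's inequality. The same argument gives a second lower bound, which is better when the mean exceeds $1+2b$. For fixed $b<1$ this second bound on the circle is asymptotically optimal as the mean tends to infinity.
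\end{abstract}

\section{Introduction}\label{sect1}

Suppose that a Markov chain has a recurrent atom $C$, and let $\tau$ be the time it takes to return to $C$. The visits to $C$ form a renewal process. By splitting trajectories at their first and last visits, one reduces the study of geometric ergodicity to a question about the law of $\tau$: how fast does the probability of a visit at time $n$ approach the stationary mass of $C$? Chains with a small set in place of an atom lead to the same question by the splitting construction. This is the route to computable convergence rates taken in \cite{MT}, \cite{Bax} and \cite{Bed}; see \cite{Jer} for a later account.

\smallskip

\noindent
The main result of Bednorz \cite[Theorem 2.8]{Bed} answers the question in terms of the generating function of $\tau$ and a lower bound $b$ on $\P(\tau=1)$. Its difficulty lies in bounding $|1-\E z^{\tau}|$ from below on the unit circle. The original proof divides the circle into infinitely many arcs, applies a geometric inequality on each arc and then looks for the worst one. We show that it is enough to rotate $1-\E z^{\tau}$ through a suitable angle and take the real part. The estimate then comes from the shape of the cosine and Markov's inequality.

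\smallskip

\noindent
In Section \ref{sect2} we recall the renewal problem and state Bednorz's result as Theorem \ref{main}. Section \ref{sect3} contains the whole proof. In Section \ref{sect4} we compare it with the original one, and show that the same argument improves the constant when $\E\tau>1+2b$.

\section{The renewal sequence}\label{sect2}

Let $\tau$ take values in the positive integers and put $b_n=\P(\tau=n)$. The renewal sequence is defined by $u_0=1$ and $u_n=\sum_{k=1}^n b_ku_{n-k}$, so that $0\ls u_n\ls 1$. We write
$$
B(z)=\E z^{\tau},\qquad c(z)=\frac{1-B(z)}{1-z}=\sum_{n=0}^{\infty}\P(\tau>n)z^n,\qquad m=c(1)=\E\tau .
$$
The recursion for $u_n$ is equivalent to
\begin{equation}\label{renewal}
\sum_{n=0}^{\infty}u_nz^n=\frac{1}{1-B(z)}=\frac{1}{(1-z)c(z)},\qquad |z|<1.
\end{equation}
Kendall \cite{Ken} showed that $u_n$ converges geometrically fast if $\tau$ is aperiodic and has an exponential moment. Explicit rates under the assumption $b_1>0$ were obtained by Meyn and Tweedie \cite{MT} and by Baxendale \cite[Theorem 3.2]{Bax}. Bednorz sharpened them by keeping the mean of $\tau$ as a parameter.

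\begin{thm}[Bednorz]\label{main}
Let $0<b<1$. Assume that $b_1\gs b$ and that $B(r)<\infty$ for some $r>1$. Then $u_n$ converges to $u_\infty=1/c(1)$ and
\begin{equation}\label{bound}
\sup_{|z|=r}\Big|\sum_{n=0}^{\infty}(u_n-u_{\infty})z^n\Big|\ls
\frac{c(r)-c(1)}{c(1)(r-1)\,[(1-b)D(\alpha)-c(r)+c(1)]_{+}},
\end{equation}
where
$$
D(\alpha)=\frac{\big|1+\frac{b}{1-b}(1-e^{\frac{i\pi}{1+\alpha}})\big|-1}{\big|1-e^{\frac{i\pi}{1+\alpha}}\big|},\qquad \alpha=\frac{c(1)-1}{1-b}.
$$
\end{thm}
Inequality (\ref{bound}) asserts nothing when its denominator vanishes. The value $b=1$ is left out only because $D(\alpha)$ is then undefined; in that case $u_n=1$ for all $n$.

\smallskip

\noindent
It is convenient to set
\begin{equation}\label{defd}
d(\varphi)=\frac{|1-be^{i\varphi}|-(1-b)}{|1-e^{i\varphi}|}>0,\qquad 0<\varphi\ls\pi .
\end{equation}
Then $(1-b)D(\alpha)=d(\varphi)$ for $\varphi=\frac{\pi}{1+\alpha}=\frac{\pi(1-b)}{m-b}$.

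\section{Proof of the main result}\label{sect3}

We begin with the estimate on the unit circle.

\begin{lema}\label{circle}
Let $0<b<1$, $b_1\gs b$, $m<\infty$ and $\varphi=\frac{\pi(1-b)}{m-b}$. Then $|c(z)|\gs d(\varphi)$ for $|z|=1$.
\end{lema}

\begin{dwd}
By symmetry and continuity we may take $z=e^{i\theta}$ with $0<\theta\ls\pi$. Put
$$
q=(1-b)\min\{1,\theta/\varphi\},\qquad p=1-q,
$$
and choose $\psi$ so that $e^{i\psi}(1-pz)$ is real and positive. Since $1-pz=q+p(1-z)$ and $\arg(1-z)=-(\pi-\theta)/2$, we can take $0\ls 2\psi\ls\pi-\theta$. We claim that
\begin{equation}\label{cos}
\cos(\tau\theta+\psi)\ls\cos(\theta+\psi)\quad\mbox{with probability at least }p.
\end{equation}
The inequality holds whenever $\tau\theta\ls\pi$, for then $\tau\theta+\psi$ lies between $\theta+\psi$ and $2\pi-(\theta+\psi)$. The event $\tau\theta>\pi$ forces $\tau\gs2$. Its probability is therefore at most $1-b$, and by Markov's inequality also at most $\frac{\theta}{\pi}\E(\tau 1_{\tau\gs2})\ls\frac{\theta}{\pi}(m-b)=(1-b)\theta/\varphi$. This proves (\ref{cos}).

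It follows that $\E\cos(\tau\theta+\psi)\ls p\cos(\theta+\psi)+q$, and hence
\begin{equation}\label{rot}
|1-B(z)|\gs\re\big(e^{i\psi}(1-B(z))\big)\gs\re\big(e^{i\psi}(1-pz)\big)-q=|1-pz|-q .
\end{equation}
Dividing by $|1-z|$ and using $|1-pz|^2=q^2+p|1-z|^2$, we get
\begin{equation}\label{root}
|c(z)|\gs\frac{|1-pz|-q}{|1-z|}=\sqrt{p+x^2}-x,\qquad x=\frac{q}{2\sin(\theta/2)}.
\end{equation}
The right-hand side increases with $p$ and decreases with $x$. At $\theta=\varphi$ it equals $d(\varphi)$. There $p=b$ is smallest, and $x$ is largest, because the sine is increasing and concave on $[0,\pi/2]$ and so $\sin(\theta/2)\gs\min\{1,\theta/\varphi\}\sin(\varphi/2)$.
\end{dwd}

\noindent
The passage from the unit circle to a larger one is the standard one, as in \cite{Bax} and \cite{Bed}.

\medskip

\begin{dwd}[Proof of Theorem \ref{main}]
Write $d=(1-b)D(\alpha)$. We may assume that $c(r)-c(1)<d$. Otherwise (\ref{bound}) is void, and to obtain $u_n\to1/m$ we replace $r$ by a number closer to $1$.

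The power series
$$
f(z)=\frac{c(z)-c(1)}{z-1}=\sum_{n=1}^{\infty}\P(\tau>n)(1+z+\dots+z^{n-1})
$$
has nonnegative coefficients and $f(r)<\infty$. By (\ref{renewal}),
\begin{equation}\label{ident}
\sum_{n=0}^{\infty}\Big(u_n-\frac1m\Big)z^n=\frac{f(z)}{m\,c(z)},\qquad |z|<1.
\end{equation}
For $|z|<1$ we have $|B(z)|<1$, so $c(z)\neq0$. For $|z|=1$ and $1\ls s\ls r$, Lemma \ref{circle} and the nonnegativity of the coefficients of $c$ give
\begin{equation}\label{radial}
|c(sz)|\gs|c(z)|-|c(sz)-c(z)|\gs d-c(s)+c(1)>0 .
\end{equation}
Thus the right-hand side of (\ref{ident}) is holomorphic for $|z|<r$ and continuous for $|z|\ls r$. The series on the left therefore converges to it for $|z|<r$, and in particular $u_n\to1/m$. On $|z|=r$ (see Remark \ref{edge}) we have $|f(z)|\ls f(r)$ and $|c(z)|\gs d-c(r)+c(1)$, which is (\ref{bound}).
\end{dwd}

\begin{rema}\label{edge}\rm
When $c(r)-c(1)<d$, the series in (\ref{bound}) converges absolutely on the circle $|z|=r$ itself, so (\ref{ident}) holds there too. This point, which is not discussed in \cite{Bed}, needs an argument only if $r$ is exactly the radius of convergence of $B$. It is a case of Wiener's lemma, and the following direct check is modelled on \cite{New}.

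Let $\|g\|$ be the sum of the moduli of the Taylor coefficients of $g$; this norm is submultiplicative. The function $h(z)=c(rz)-c(z)$ has norm $c(r)-c(1)<d$, so we can pick $s\in(1,r)$ with $\delta=d-c(s)+c(1)>\|h\|$. By (\ref{radial}) and Cauchy's estimates, $\|c^{-k}\|\ls\frac{s}{s-1}\delta^{-k}$. Hence $1/c(rz)=\sum_{k\gs0}(-h(z))^kc(z)^{-k-1}$ has finite norm, and so does $f(rz)/c(rz)$.
\end{rema}

\section{Comparing with the previous proof and bound}\label{sect4}

Baxendale \cite{Bax} bounds $|1-B(z)|$ below by its real part. This is the first inequality of (\ref{rot}) with $\psi=0$, and it gives $|c(e^{i\theta})|\gs b|\sin(\theta/2)|$, which degenerates at $\theta=0$. Bednorz \cite{Bed} obtains a uniform bound by treating the values $\tau\ls\pi/\theta$ separately from the larger ones. We have kept this idea. The expression $|1-pz|-q$ also comes from his proof, where it occurs with $q=\P(\tau>l)$ on the arc $\frac{\pi}{l+1}<|\theta|\ls\frac{\pi}{l}$.

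\smallskip

\noindent
In \cite{Bed} that expression is reached through a geometric inequality for $\sum_{j\ls l}b_j(1-z^j)$, stated without proof. The resulting bounds depend on the unknown tails of $\tau$ and have to be minimized over $l$. This is done by separating the cases $l\ls\alpha$ and $l>\alpha$ and using the monotonicity of $l\,|1-e^{i\pi/(l+1)}|$. The existence of $u_\infty$ is taken from Kendall's theorem.

In our proof $q$ is an explicit function of $\theta$, fixed in advance, and the law of $\tau$ enters the lemma only through (\ref{cos}). The arcs, the geometric inequality and the minimization over $l$ are not needed, and the convergence of $u_n$ is obtained along the way.

\smallskip

\noindent
The rotation also shows that the threshold $\pi/\theta$ is not essential. The inequality in (\ref{cos}) holds as long as
\begin{equation}\label{range}
(\tau-1)\theta\ls2\pi-2(\theta+\psi),
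\end{equation}
which is almost a full turn when $\theta$ and $\psi$ are small. Using this range we get a second bound.

\begin{pros}\label{better}
Let $0<b<1$, $b_1\gs b$, $m<\infty$ and $\varphi_*=\frac{2\pi(1-b)}{m+1}$. Then $|c(z)|\gs d(\varphi_*)$ for $|z|=1$. Consequently, under the assumptions of Theorem \ref{main}, inequality (\ref{bound}) also holds with $d(\varphi_*)$ in place of $(1-b)D(\alpha)$.
\end{pros}

\begin{dwd}
Note that $0<\varphi_*<\pi$, and repeat the proof of Lemma \ref{circle} with $\varphi_*$ in place of $\varphi$. Only (\ref{cos}) has to be checked again. For $\theta\gs\varphi_*$ it follows from $\P(\tau=1)\gs b=p$. For $\theta<\varphi_*$ we have $2\pi q=(m+1)\theta$. Since
$$
\psi\ls\tan\psi=\frac{p\sin\theta}{1-p\cos\theta}\ls\frac{p\theta}{q},
$$
the right-hand side of (\ref{range}) is at least $2\pi-2\theta/q=(m-1)\theta/q$. By Markov's inequality, $\tau-1\ls(m-1)/q$ with probability at least $p$, and (\ref{cos}) follows. The last assertion holds because the proof of Theorem \ref{main} uses only that $d$ is a positive lower bound for $|c|$ on the unit circle.
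\end{dwd}

\noindent
As in (\ref{root}), $d(\varphi)=\sqrt{b+t^2}-t$ with $t=\frac{1-b}{2\sin(\varphi/2)}$, so the function $d$ is strictly increasing. Proposition \ref{better} therefore improves on Theorem \ref{main} exactly when $\varphi_*>\frac{\pi(1-b)}{m-b}$, that is, when $m>1+2b$. For fixed $b$ and $m\to\infty$ the constant is asymptotically doubled:
$$
(1-b)D(\alpha)\sim\frac{\pi b}{2m},\qquad d(\varphi_*)\sim\frac{\pi b}{m}.
$$

To see that $\pi b/m$ is the right asymptotic bound on the circle, consider the example $B(z)=bz+(1-b)z^N$ from \cite[Section 3.1]{Bax}, for which $m=b+(1-b)N$. Let $\varepsilon=2\pi/m$ and $z=e^{i(1-b)\varepsilon}$. Then $z^N=e^{-ib\varepsilon}$, so as $N\to\infty$
$$
1-B(z)=\tfrac12\,b(1-b)\varepsilon^2+O(\varepsilon^3),\qquad |c(z)|\sim\frac{b\varepsilon}{2}=\frac{\pi b}{m}.
$$
This optimality concerns the minimum of $|c|$ on the unit circle. We do not claim that the resulting bound on the radius of convergence is optimal.

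\end{document}
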